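# The limits of kernel graph indices for vector search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Support Vector Graph (SVG) replaces the geometric pruning rules of graph indices with a kernel regression. It is navigable for every entry-wise positive kernel, so one may hope that a well-chosen kernel also makes it sparse. We show that no positive semidefinite kernel can improve substantially on geometric pruning. For every dataset, distance, kernel and node, the SVG out-degree is at least a constant fraction of the degree in the relative neighborhood graph. The fraction is $1-o(1)$ when that degree is $o(n)$. This constant is optimal, since we construct a kernel whose SVG is exactly the MRNG.

As a consequence, every SVG can be forced to have $\Omega(n^2)$ edges on data that is navigable with out-degree 3. For the RBF kernel, we give a planar dataset with $\Omega(n^2)$ edges at every width. Finally, we answer a question of Tepper and Willke about the degree-bounded variant SVG-L0. It can stay disconnected up to out-degree $n/4$, for every strictly monotone kernel, while the occlusion covering number is at most 7.

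## 1 Introduction

A graph index answers a query by walking along edges toward more similar vectors. Its memory and the cost of each step are set by its out-degrees, so it should be navigable with as few edges as possible. HNSW (Malkov & Yashunin, 2020) and the monotonic relative neighborhood graph, or MRNG (Arya & Mount, 1993; Fu et al., 2019), discard edges by inspecting one triangle at a time.

Tepper & Willke (2025) proposed a different route. Given a similarity $\operatorname{sim}$ and a positive semidefinite (PSD) kernel $K=h\circ\operatorname{sim}$ with $h$ non-decreasing, their SVG regresses each vector on all the others and keeps the nonzero weights as edges. Here several neighbors can jointly make an edge redundant, and $h$ can be fitted to the data. They proved that the SVG is navigable.

In this work, we ask how many edges this extra freedom can save. Our contributions are the following (the proofs are in the appendix).

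- We prove a lower bound on the out-degree that holds on every dataset and for every PSD kernel. Up to lower-order terms, a sparse SVG has at least as many edges as the relative neighborhood graph, and at least half as many as the best triangle-pruned graph (Section 3).
- We construct a PSD kernel on $\mathbb R^d$ whose SVG equals the MRNG at small widths. Its out-degree is bounded independently of $n$ (Section 3.1).
- We show that the sparsest SVG can be $\Omega(n)$ times larger than the sparsest navigable graph. With the RBF kernel, the SVG is dense on random high-dimensional data and can be dense in the plane (Section 4).
- We show that SVG-L0 can need an out-degree $\Omega(n)$ times the occlusion covering number. Bounding this ratio was left open by Tepper & Willke (Section 5).

**Notation.** The dataset consists of distinct vectors $\mathbf x_1,\dots,\mathbf x_n$, identified with the nodes $[1\dots n]$. Similarities are symmetric, and we abbreviate $\operatorname{sim}(j,r)$ and $K(j,r)$. Geometric statements use $\operatorname{sim}(\mathbf x,\mathbf y)=-\|\mathbf x-\mathbf y\|^2$. A dataset is *tie-free* if its pairwise distances are distinct.

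## 2 Graph indices from triangles and from kernels

A directed graph is *navigable* if, for all $i\ne r$, some out-neighbor of $i$ (possibly $r$) is strictly closer to $r$ than $i$ is. Greedy search then finds every indexed vector from every entry point. The classical constructions obtain this property as follows.

**Definition 1 (Pruning).** Fix a node $i$. For distinct $j,r\ne i$, we say that $j$ *prunes* $r$ if
$$\operatorname{sim}(i,j)\ge\operatorname{sim}(i,r)\quad\text{and}\quad\operatorname{sim}(j,r)>\operatorname{sim}(i,r).$$
A set $\mathcal S\not\ni i$ is a *pruning cover* if every node outside $\mathcal S\cup\{i\}$ is pruned by a member of $\mathcal S$. Let $L_i$ be the least size of a pruning cover, and let $\mathcal R_i$ be the set of nodes $r\neq i$ that no node prunes.

On tie-free data, the sets $\mathcal R_i$ form the relative neighborhood graph (Toussaint, 1980). The MRNG scans the nodes by decreasing similarity to $i$ and keeps each one that no previously kept node prunes. The kept set $\mathcal H_i$ is a pruning cover. Every pruning cover contains $\mathcal R_i$, so
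$$|\mathcal R_i|\le L_i\le|\mathcal H_i| .$$
In $\mathbb R^d$, two members of $\mathcal H_i$ subtend at least $60^\circ$ at $\mathbf x_i$. Thus $|\mathcal H_i|$ is at most the kissing number, which is 6 in the plane.

### 2.1 The Support Vector Graph

We call $K=h\circ\operatorname{sim}$ *valid* if $h$ is non-decreasing and the $n\times n$ kernel matrix is entry-wise positive and PSD. Write $K(j,r)=\langle\phi_j,\phi_r\rangle$. The SVG connects $i$ to the support $\mathcal N_i$ of a minimizer of
$$\min_{\mathbf s}\ \tfrac12\Big\|\phi_i-\sum_j s_j\phi_j\Big\|^2\quad\text{s.t.}\quad \mathbf s\ge\mathbf 0,\quad s_i=0,\quad\|\mathbf s\|_2^2\le n^{-1}.\tag{1}$$
The last constraint is the *budget*. Our lower bounds hold for every minimizer. They concern one node at a time, so each node may choose its own kernel after seeing the data.

The KKT conditions provide $\rho\ge0$, which is zero unless the budget is tight, such that
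$$\sum_j s_jK(j,r)\ge K(i,r)\qquad\text{for } r\notin\mathcal N_i\cup\{i\},\tag{2}$$
$$\sum_j s_jK(j,r)=K(i,r)-\rho s_r\le K(i,r)\qquad\text{for } r\in\mathcal N_i.\tag{3}$$
Let $m=\sum_js_j$ be the *mass*. By (3) and Cauchy–Schwarz,
$$s_r\le K(i,r)/K(r,r),\qquad m\le\sqrt{|\mathcal N_i|/n}<1.\tag{4}$$

Tepper & Willke also allow *admissible* budgets $F(\mathbf s)\le c$. Here $F$ is convex and differentiable, $F(\mathbf 0)<c$, the derivative $\partial F/\partial s_r$ vanishes when $s_r=0$, and every feasible point has $m<1$. Convexity gives $\partial F/\partial s_r\ge0$. Hence (2), the inequality between the two ends of (3), and the first bound in (4) hold for these budgets too. We use the budget in (1) unless stated otherwise.

## 3 A lower bound for every kernel

For three points, the support of a nonnegative kernel regression is described by an explicit rule (Shekkizhar & Ortega, 2023). With more points, joint effects appear, and the SVG need not contain $\mathcal R_i$.

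For example, let $\theta=1/(4n)$ and consider $n=4$ nodes $i,j,j',r$. Let $\operatorname{sim}=K$ have unit diagonal, with
$$K(i,r)=1.1\,\theta,\qquad K(j,r)=K(j',r)=0.6,$$
and all other entries equal to $\theta$. This matrix is positive definite, and the solution of (1) is $s_j=s_{j'}=\theta/(1+\theta)$, $s_r=0$. The SVG omits the nearest neighbor $r$, at the price of two other edges.

Our key lemma says that such a price is always paid. It covers metric and non-metric similarities.

**Lemma 2.** Let $K$ be valid and the budget admissible. Let $\mathcal U$ be disjoint from $\mathcal N_i\cup\{i\}$, and suppose that no node of $\mathcal N_i\cup\mathcal U$ prunes a node of $\mathcal U$. Then
$$(1-3m+m^2)\sum_{r\in\mathcal U}\frac1{K(r,r)}\ \le\sum_{j\in\mathcal N_i\setminus\mathcal R_i}\frac1{K(j,j)}.$$

To satisfy (2) at $r\in\mathcal U$, the regression must rely on support vectors that are less similar to $i$ than $r$ is. By (4), these have small weights. The nodes of $\mathcal U$ are mutually dissimilar, and a PSD kernel cannot make one vector very similar to many of them. The proof compares the two sides at all similarity levels at once, which avoids any dependence on the range of the kernel.

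**Theorem 3.** Let $K$ be valid with a constant diagonal, as is the case for every similarity derived from a distance. Then every node $i$ satisfies
$$|\mathcal N_i|\ge\max\Big\{\frac19,\ 1-3\sqrt{\frac{|\mathcal R_i|}{n}}\Big\}\,|\mathcal R_i|
\quad\text{and}\quad
|\mathcal N_i|\ge\max\Big\{\frac1{16},\ \frac12-\frac32\sqrt{\frac{L_i}{n}}\Big\}\,L_i.$$
In particular, $|\mathcal N_i|\ge|\mathcal R_i|$ whenever $n>9|\mathcal R_i|^3$.

Tepper & Willke interpret triangle pruning as a specialization of the SVG. The second bound is a converse: whatever sparsity a kernel achieves, some triangle-pruned graph achieves it within a constant factor.

The PSD hypothesis, which navigability does not need, is essential here. In the example above, replace $r$ by $n-3$ nodes of the same type, with mutual similarity $\theta$. The same two weights still satisfy the KKT conditions, although $|\mathcal R_i|=n-3$. For large $n$, that matrix is indefinite.

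### 3.1 Attaining the bound

**Theorem 4.** Let $\psi(\mathbf x)=\exp(-e^{\|\mathbf x\|})$ on $\mathbb R^d$, and let
$$K_\sigma(\mathbf x,\mathbf y)=\frac{(\psi*\psi)\big((\mathbf x-\mathbf y)/\sigma\big)}{(\psi*\psi)(\mathbf 0)}.$$
This kernel is valid on every dataset in $\mathbb R^d$. On each tie-free dataset, for all sufficiently small $\sigma$, we have $\mathcal N_i=\mathcal H_i$ for every $i$.

This SVG has out-degree at most the kissing number. On tie-free Euclidean data with $|\mathcal R_i|=o(n)$, Theorems 3 and 4 give
$$(1-o(1))\,|\mathcal R_i|\ \le\ \min_{K\text{ valid}}|\mathcal N_i|\ \le\ |\mathcal H_i| .$$
The two ends match whenever $\mathcal H_i=\mathcal R_i$, as on a line. The leading constant 1 is therefore optimal.

## 4 Dense Support Vector Graphs

Every tie-free dataset has a navigable graph of average degree $O(\sqrt n)$ (Conway et al., 2025), and this order is needed in the worst case (Diwan et al., 2024; Waizer & Danieli, 2026). No choice of kernel brings the SVG close to this guarantee.

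**Theorem 5.**

(a) For every even $n\ge6$, there are $n$ unit vectors in $\mathbb R^n$ that have a navigable graph of out-degree 3, while every SVG node has out-degree at least $n/2$. This holds for every valid kernel and every admissible budget.

(b) Every dataset in a fixed neighborhood of the one in (a) is also navigable with out-degree 3. For every valid kernel, all its SVG out-degrees are at least $n/18$.

(c) For each $\varepsilon\in(0,1)$ and infinitely many $n$, there is a tie-free dataset in dimension at most $(\log_2n)^{2/\varepsilon}$ on which all SVG out-degrees are at least $n^{1-\varepsilon}/18$, for every valid kernel.

The closest earlier result is due to Khanna et al. (2025). They show that one algorithm, DiskANN with slow preprocessing and $\alpha=1$ (that is, the MRNG), can exceed the optimal size by a factor $\Omega(n/\log n)$. By Theorem 4, that algorithm is one member of the SVG family. Theorem 5 treats the whole family and gives the largest possible order, $\Omega(n)$. By comparison, set cover methods come within $O(\log n)$ of the optimum (Khanna et al., 2025; Conway et al., 2025). The point set in (c) was constructed by Karthik & Manurangsi (2019) to study the closest pair problem.

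### 4.1 The RBF kernel

By Theorem 4, tie-free examples that defeat all kernels need growing dimension. The kernels used in practice fail on simpler data. Consider mixtures of RBF kernels,
$$K(\mathbf x,\mathbf y)=\int_0^\infty e^{-t\|\mathbf x-\mathbf y\|^2}\,d\nu(t),$$
where $\nu$ is a probability measure. Up to scaling, these are exactly the continuous radial kernels that are PSD in every dimension (Schoenberg, 1938).

**Proposition 6.** Suppose that all squared distances lie in $[u,(1+\varepsilon)u]$, where $0<\varepsilon<1$. For every mixture of RBF kernels, every SVG out-degree is at least $\min\{n-1,\ n^{(1-\varepsilon)/(1+\varepsilon)}\}$.

For independent uniform unit vectors with $d/\log n\to\infty$, the hypothesis holds with high probability with $\varepsilon=O(\sqrt{\log n/d})$. All out-degrees are then $n^{1-o(1)}$, however the kernel is tuned. A related proliferation of support vectors is known for high-dimensional linear SVMs (Hsu et al., 2021).

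Low dimension does not prevent density either.

**Theorem 7.** For every sufficiently large $n$ divisible by 4, there is a tie-free set of $n$ points in general position in the plane, with aspect ratio $O(n^{11})$, that has the following property. There are $n/4$ nodes whose SVG out-degree under $K(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2/\sigma^2}$ is at least $n/4$ for every $\sigma>0$.

This SVG has at least $n^2/16$ edges, even if each node tunes its own width. The MRNG and the Delaunay graph each have at most $6n$ directed edges. Tepper & Willke state, with a proof sketch, that the SVG with an RBF kernel is a subgraph of the Delaunay graph. Theorem 7 shows that this statement is false and that no choice of width repairs it.

## 5 The cost of a bounded out-degree

SVG-L0 adds the constraint $\|\mathbf s\|_0\le M$ to Problem (1). Tepper & Willke compare $M$ with the *occlusion covering number* $C_\beta$. This is the least out-degree that gives each node $i$ an improving neighbor toward every target $r$ with $K(i,r)\ge\beta$. For strictly increasing $h$, it is at most the maximum out-degree of any navigable graph.

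In their experiments, a small multiple of $C_\beta$ suffices. They leave open a bound on this multiple for the exact minimizer. We show that no sublinear bound exists.

**Theorem 8.** For all integers $P\ge3$ and $G\ge1$, there are $n=2PG$ unit vectors in $\mathbb R^n$, divided into $G$ clusters of size $2P$, with the following properties.

(a) They have a navigable graph of out-degree at most 7.

(b) For every strictly increasing $h$ and every $M\le P$, no minimizer of the SVG-L0 problem creates an edge between two clusters.

With $G=2$, SVG-L0 is disconnected for all $M\le n/4$, although $C_\beta\le7$ for every $\beta$. Since $M=n-1$ recovers the SVG, the worst-case multiple is $\Theta(n)$.

With $P=M$, a search that follows edges from any fixed entry point finds at most a fraction $2M/n$ of the indexed vectors, however much it backtracks. The vectors have unit norm, so this applies to both Euclidean and inner-product search. Indyk & Xu (2023) gave hard instances for the heuristics in HNSW, NSG and DiskANN. In Theorem 8 the failure comes from the objective itself, with all candidates available and exact optimization.

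## 6 Conclusions and future work

We showed that the relative neighborhood graph limits the sparsity of the SVG for every distance-based PSD kernel, and that the MRNG is attained by a suitable kernel. In the worst case, both the SVG and SVG-L0 need $\Theta(n)$ times the optimal degree. These results do not contradict the good recall reported for SVG-L0 on real embeddings, but they show that any explanation of it must use properties of the data beyond the covering number.

Two questions remain. The first is to locate the sparsest SVG between the lower bound of Theorem 3 and $|\mathcal H_i|$ on datasets where these differ. The second is whether indefinite kernels, which escape Lemma 2, can always achieve $O(n^{3/2})$ edges on tie-free data.

## A Proofs for Section 3

We fix $i$, drop it from subscripts, and write $\theta_r=K(i,r)>0$. For kernels with unit diagonal, (2) and (3) imply
$$(1+\rho)s_r\ge\theta_r-\sum_{j\ne r}s_jK(j,r)\qquad\text{for every }r\ne i.\tag{5}$$

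### Proof of Lemma 2

Let $\mathcal Q=\mathcal N\setminus\mathcal R$. No node of $\mathcal U$ prunes another and $h$ is monotone, so
$$K(r,r')\le\min\{\theta_r,\theta_{r'}\}\qquad\text{for distinct }r,r'\in\mathcal U.\tag{6}$$

**Step 1 (which support vectors can exclude $r$).** Let $r\in\mathcal U$ and $j\in\mathcal N$ satisfy $K(j,r)>\theta_r$. Then $\operatorname{sim}(j,r)>\operatorname{sim}(i,r)$. Since $j$ does not prune $r$, we have $\operatorname{sim}(i,j)<\operatorname{sim}(i,r)$. Hence $\theta_j\le\theta_r$ and $r$ prunes $j$, so $j\in\mathcal Q$.

All other support vectors together contribute at most $m\theta_r$ to the left side of (2). Therefore
$$\sum_{j\in\mathcal Q:\ \theta_j\le\theta_r}s_jK(j,r)\ge(1-m)\theta_r\qquad\text{for }r\in\mathcal U.\tag{7}$$

**Step 2 (one inequality per similarity level).** Put $t_r=\theta_r/K(r,r)$ and $T=\sum_{r\in\mathcal U}t_r$. For $\tau>0$, define
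$$\mathbf v_\tau=\sum_{j\in\mathcal Q:\,\theta_j\le\tau}s_j\phi_j,\qquad V(\tau)=\sum_{j\in\mathcal Q:\,\theta_j\le\tau}s_j\theta_j,$$
$$\mathbf w_\tau=\sum_{r\in\mathcal U:\,\theta_r\le\tau}t_r\phi_r,\qquad W(\tau)=\sum_{r\in\mathcal U:\,\theta_r\le\tau}t_r\theta_r.$$
Since $K$ is entry-wise positive, we have three estimates.

- By (7), $\langle\mathbf v_\tau,\mathbf w_\tau\rangle\ge(1-m)W(\tau)$.
- By (3), $\langle\mathbf v_\tau,\phi_j\rangle\le\theta_j$ for $j\in\mathcal Q$. Hence $\|\mathbf v_\tau\|^2\le V(\tau)$.
- The diagonal terms of $\|\mathbf w_\tau\|^2$ sum to $W(\tau)$. By (6), each other term is at most $t_r\theta_rt_{r'}$. Hence $\|\mathbf w_\tau\|^2\le(1+T)W(\tau)$.

Cauchy–Schwarz in feature space now yields
$$(1-m)^2W(\tau)\le(1+T)V(\tau)\qquad\text{for all }\tau>0.\tag{8}$$

**Step 3 (integrating twice).** Integrate (8) against $\tau^{-2}d\tau$. As $\int_\theta^\infty\tau^{-2}d\tau=1/\theta$, we get $(1-m)^2T\le(1+T)m$. With $\gamma=(1-m)^2-m=1-3m+m^2$, this rearranges to
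$$\gamma\le\frac{(1-m)^2}{1+T}.$$
Next integrate (8) against $2\tau^{-3}d\tau$. As $\int_\theta^\infty2\tau^{-3}d\tau=1/\theta^2$, we get
$$\frac{(1-m)^2}{1+T}\sum_{r\in\mathcal U}\frac1{K(r,r)}\le\sum_{j\in\mathcal Q}\frac{s_j}{\theta_j}\le\sum_{j\in\mathcal Q}\frac1{K(j,j)},$$
where the last step uses (4). The two displays prove the lemma. ∎

### Proof of Theorem 3

Scan the nodes outside $\mathcal N\cup\{i\}$ by decreasing similarity to $i$. Add a node to $\mathcal U$ unless it is pruned by a member of $\mathcal N$ or of the current $\mathcal U$. Then $\mathcal N\cup\mathcal U$ is a pruning cover.

A later node can prune an earlier one only if they are equally similar to $i$, and in that case pruning is mutual. Thus no node of $\mathcal U$ prunes another, and Lemma 2 gives $\gamma|\mathcal U|\le|\mathcal N\setminus\mathcal R|$.

We have $\gamma\le1$, $\mathcal R\subseteq\mathcal N\cup\mathcal U$ and $L\le|\mathcal N|+|\mathcal U|$. It follows that
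$$\gamma|\mathcal R|\le|\mathcal N|\qquad\text{and}\qquad\gamma L\le2|\mathcal N|.$$
(Both are trivial if $\gamma\le0$.) Note that $\gamma\ge1-3m$, and that $\gamma$ decreases in $m$ on $[0,1]$.

For the first claim, we may assume $|\mathcal N|<|\mathcal R|$. By (4), $m\le\sqrt{|\mathcal R|/n}$, which gives the factor $1-3\sqrt{|\mathcal R|/n}$. Also $m\le x:=\sqrt{|\mathcal N|/|\mathcal R|}<1$. Hence $x^2\ge\gamma\ge1-3x+x^2$, and $x\ge1/3$.

For the second claim, we may assume $|\mathcal N|<L$. Then $m\le\sqrt{L/n}$, which gives the factor $\frac12-\frac32\sqrt{L/n}$. Also $m\le x:=\sqrt{|\mathcal N|/L}$. Hence $2x^2\ge1-3x$, and $x>1/4$.

Finally, $n>9|\mathcal R|^3$ implies $|\mathcal N|>|\mathcal R|-1$. ∎

### Proof of Theorem 4

Write $K_\sigma(\mathbf x,\mathbf y)=k(\|\mathbf x-\mathbf y\|/\sigma)$. This is a normalized $L^2$ inner product of two translates of $\psi$, so it is positive and PSD. The function $\psi$ is a mixture of indicators of centered balls, and the volume common to two balls does not increase as their centers separate. Thus $k$ is non-increasing and $K_\sigma$ is valid.

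Let $\|\mathbf x\|=u$. For every $\mathbf y$, one of $\|\mathbf y\|$ and $\|\mathbf x-\mathbf y\|$ is at least $u/2$. On the unit ball around $\mathbf x/2$, both are at most $u/2+1$. Hence, for positive constants depending on $d$,
$$c_d\exp(-2e^{u/2+1})\le k(u)\le C_d\exp(-e^{u/2}).$$
So $-\log k(u)=\Theta(e^{u/2})$ as $u\to\infty$. On a fixed dataset, all small $\sigma$ therefore satisfy two conditions:

1. Every off-diagonal entry of the kernel matrix is at most $1/(2n)$.
2. $K(j,r)^3\ge K(j',r')$ whenever $0<\|\mathbf x_j-\mathbf x_r\|<\|\mathbf x_{j'}-\mathbf x_{r'}\|$.

By (4), $s_j\le\theta_j\le1/(2n)$. The budget is then slack, so $\rho=0$. We show by induction on the distance to $i$ that $s_r\ge\theta_r/2$ for $r\in\mathcal H$, and that $s_r=0$ otherwise.

Let $r\notin\mathcal H$. Some closer $j\in\mathcal H$ prunes $r$. Both $\theta_j$ and $K(j,r)$ are at least $\theta_r^{1/3}$, and in particular $\theta_r<1/8$. Thus $s_jK(j,r)\ge\theta_r^{2/3}/2>\theta_r$, and (3) forces $s_r=0$.

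Let $r\in\mathcal H$. A closer $j$ with $s_j>0$ belongs to $\mathcal H$ and does not prune $r$, so $K(j,r)\le\theta_r$. A farther $j$ has $s_j\le\theta_j\le\theta_r$. In both cases $s_jK(j,r)\le\theta_r/(2n)$. Now (5) gives $s_r\ge\theta_r/2$. ∎

## B Proofs for Sections 4 and 5

### The dataset for Theorems 5 and 8

The nodes are triples $(g,b,k)$ with cluster $g\in[1\dots G]$, side $b\in\{0,1\}$ and position $k\in\mathbb Z_P$. Let $\mathbf D$ have zero diagonal. For distinct nodes, its entry is

- the cyclic distance between $k$ and $k'$, for opposite sides of one cluster;
- $P+|g-g'|$, for different clusters;
- $P+G$, for the same side of one cluster.

These three ranges are disjoint and increasing. All entries are at most $n=2PG$, so $\mathbf I-\mathbf D/n^2$ is strictly diagonally dominant. It is therefore the Gram matrix of $n$ unit vectors in $\mathbb R^n$. Distinct nodes $j,r$ have squared distance $2+2\mathbf D_{[jr]}/n^2$.

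### Proof of Theorem 8

(a) Connect $(g,b,k)$ to $(g,b,k\pm1)$ and $(g,1-b,k)$. Also connect it to $(g\pm1,0,0)$ and $(g\pm1,1,0)$ when these exist. We check each type of target.

- A target on the opposite side of cluster $g$ is either an out-neighbor or is strictly closer to one of $(g,b,k\pm1)$.
- A target on the same side of cluster $g$ is strictly closer to $(g,1-b,k)$.
- A target $(g',b',k')$ in an adjacent cluster is strictly closer to $(g',1-b',0)$.
- Any other target is strictly closer to the out-neighbors in the adjacent cluster that lies in its direction.

(b) Up to a constant, the objective at node $i$ is
$$\tfrac12\sum_{j,l}s_js_lK(j,l)-\sum_js_jK(i,j).$$
Let $\mathcal B$ be the side opposite to $i$ in its cluster. Suppose that a feasible $\mathbf s$ has positive weights outside $\mathcal B$. Since $M\le P$, we can move these weights to distinct unused nodes of $\mathcal B$. This preserves all constraints.

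The sum $\sum_js_jK(i,j)$ strictly increases, because $\mathcal B$ consists of the nodes most similar to $i$. The quadratic term does not increase, because the diagonal is constant and pairs within $\mathcal B$ have the least similarity of all pairs. Thus $\mathbf s$ is not a minimizer. ∎

### Proof of Theorem 5

(a) Take $G=1$ and $P=n/2$. The navigable graph above has out-degree 3.

The KKT inequalities are invariant under scaling $K$, so assume a unit diagonal. Let $\theta>0$ be the common value of $K$ on same-side pairs. On opposite-side pairs, put $E(j,r)=K(j,r)-\theta\ge0$. By cyclic symmetry, the sum $\omega$ of $E(j,r)$ over the nodes $r$ opposite to $j$ does not depend on $j$. Applying the PSD property to the vector with value $1$ on one side and $-1$ on the other gives $\omega\le1-\theta$.

Let $\mathcal A$ be the side of $i$, let $\mathcal B$ be the other side, and put $\mu=(1-m)\theta>0$. For $j\in\mathcal N\cap\mathcal A$, (3) gives $m\theta+(1-\theta)s_j\le\theta$. Hence $\omega s_j\le\mu$. For $r\in\mathcal B\setminus\mathcal N$, (2) gives
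$$\sum_{j\in\mathcal N\cap\mathcal A}s_jE(j,r)\ge K(i,r)-m\theta\ge\mu.$$
Summing over $r$, we obtain
$$\mu\,|\mathcal B\setminus\mathcal N|\le\sum_{j\in\mathcal N\cap\mathcal A}\omega s_j\le\mu\,|\mathcal N\cap\mathcal A|.$$
Therefore $|\mathcal N|\ge|\mathcal B|=n/2$.

(b) Small perturbations preserve all strict comparisons of distances, and hence navigability. A node $j$ that prunes some $r\in\mathcal B$ is at least as close to $i$ as $r$ is, so $j\in\mathcal B$. But then $j$ is farther from $r$ than $i$ is, a contradiction. Thus $\mathcal B\subseteq\mathcal R$, and Theorem 3 applies.

(c) We use the construction of Karthik & Manurangsi. Let $q$ be prime and $k=\lfloor q^\varepsilon\rfloor$. Take two classes of polynomials over $\mathbb F_q$: those of degree less than $k$, and the monic ones of degree $k$. Represent each polynomial by the indicator vector of its graph in $\mathbb F_q^2$. This gives $n=2q^k$ points in dimension $q^2\le(k+1)^{2/\varepsilon}\le(\log_2n)^{2/\varepsilon}$. The distance between two points decreases with the number of places where the polynomials agree.

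Two distinct polynomials in one class agree in at most $k-1$ places. Two from different classes agree in at most $k$ places. Each polynomial has exactly $\binom qk$ partners with $k$ agreements, one for each set of roots of the difference.

Perturb the points slightly to remove ties. As in (b), a partner of $i$ could only be pruned by another partner. Two partners lie in the same class and are too far apart for this. Hence
$$|\mathcal R|\ge\binom qk\ge(q/k)^k\ge(n/2)^{1-\varepsilon},$$
and Theorem 3 applies. ∎

### Proof of Proposition 6

Let $\kappa=\int e^{-tu}d\nu(t)$. By Jensen's inequality, all off-diagonal kernel entries lie in $[\kappa^{1+\varepsilon},\kappa]$.

Suppose that $\Delta=|\mathcal N|<n-1$. Applying (2) to a non-neighbor gives $m\ge\kappa^\varepsilon$. By (4), $m\le\Delta\kappa$. Hence $m\ge(m/\Delta)^\varepsilon$, and
$$\Delta^{-\varepsilon}\le m^{1-\varepsilon}\le(\Delta/n)^{(1-\varepsilon)/2}.$$
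This rearranges to $\Delta\ge n^{(1-\varepsilon)/(1+\varepsilon)}$. ∎

### Proof of Theorem 7

We use two families of targets. Each source connects to all of one family when the kernel is narrow, and to all of the other when it is wide.

**Step 1 (the points).** Let $p=n/4$, $o=(0,1)$ and $\mathbf e=(\sin0.1,-\cos0.1)$. For $l\in[1\dots p]$, put $\beta_l=0.2+l/(100p)$ and
$$a_l=\big(\sin(lp^{-3}),\,1-\cos(lp^{-3})\big),\qquad g_l=a_l+p^{-4}\mathbf e,$$
$$b_l=o+(lp^{-11},0),\qquad c_l=\tfrac12(\cos\beta_l,\sin\beta_l).$$
We call $a_l$ a source and $g_l$ its guard. Let $\mathcal B=\{b_l\}$ and $\mathcal C=\{c_l\}$. Move each point by at most $p^{-12}$ to obtain a tie-free set in general position. Squared distances change by $O(p^{-12})$, which does not affect the estimates below. All implied constants are absolute.

Fix $a=a_l$ and $g=g_l$. Call a source or guard *later* or *earlier* according to whether its index is above or below $l$. For a later point $x$, the vector $x-a$ has length at least $p^{-3}/2$ and direction within $O(1/p)$ of $(1,0)$. For an earlier point, the same holds with $(-1,0)$. For large $p$, we have five facts.

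(i) The nearest neighbor of $g$ is $a$.

(ii) Every later $x$ satisfies $\|a-x\|^2\ge\|a-g\|^2+\|g-x\|^2+\Omega(p^{-7})$. The difference is $2p^{-4}\langle\mathbf e,x-a\rangle-2p^{-8}$, and the first coordinate of $\mathbf e$ is positive.

(iii) For $c\in\mathcal C$, every point that is neither later nor in $\mathcal C$ is at least as far from $c$ as $a$ is. For $g$ and the earlier points, this holds because $\mathbf e$ and $(-1,0)$ make obtuse angles with $(\cos\beta,\sin\beta)$ for all $\beta\in[0.2,0.21]$. For $\mathcal B$, it holds because $\|c-o\|^2=5/4-\sin\beta\ge1.04$.

(iv) Distinct $c,c'\in\mathcal C$ satisfy $\|a-c'\|^2+\|c'-c\|^2\ge\|a-c\|^2+\Omega(p^{-2})$. The difference is $\|c-c'\|^2+2\langle a,c-c'\rangle$, where $\|c-c'\|=\Omega(1/p)$ and $\|a\|\le p^{-2}$.

(v) Before the perturbation, the sources are at distance exactly 1 from $o$. The guards and the points of $\mathcal C$ are at distance between 1 and 2 from $o$. For the guards, this uses that the second coordinate of $\mathbf e$ is negative.

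**Step 2 (the guard has weight).** Let $\lambda=\sigma^{-2}$, and suppose that $a$ has fewer than $p$ out-neighbors. Then $m<1/2$ by (4). By (i) and (5),
$$(1+\rho)s_g\ge K(a,g)/2.\tag{9}$$
We also have $1+\rho\le n$. Indeed, if $\rho>0$, the budget is tight, and (3) gives $1/n=\sum_js_j^2\le n/(1+\rho)^2$.

**Step 3 (narrow kernels, $\lambda\ge p^8$).** For a later point $x$, (9) and (ii) give
$$s_gK(g,x)\ge\frac{e^{\Omega(p)}}{2n}K(a,x)>K(a,x).$$
Thus $s_x=0$ by (3).

Some $c\in\mathcal C$ is not an out-neighbor. By (2), (iii), (4) and (iv),
$$K(a,c)\le mK(a,c)+\sum_{c'\in\mathcal C\setminus\{c\}}K(a,c')K(c',c)\le\Big(\tfrac12+pe^{-\Omega(p^6)}\Big)K(a,c).$$
This is a contradiction.

**Step 4 (wide kernels, $\lambda<p^8$).** Now $K(a,g)\ge1/3$ and $s_g\le n^{-1/2}$, so (9) gives $\rho\ge1$. Define
$$z(x)=K(a,x)-\sum_js_jK(j,x).$$
By (2) and (3), $\rho s_b=\max\{z(b),0\}$ for $b\in\mathcal B$.

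All of $\mathcal B$ lies within $O(p^{-10})$ of $o$. By (v), for $b,b'\in\mathcal B$ and every data point $j\notin\mathcal B$,
$$K(a,b)=\big(1+O(p^{-2})\big)e^{-\lambda},\qquad K(j,b)\le\big(1+O(p^{-2})\big)e^{-\lambda},$$
$$|K(j,b)-K(j,b')|=O(p^{-2})e^{-\lambda}.$$
For $j\in\mathcal B$, we have $s_j\le2e^{-\lambda}$ by (4), and $K(j,b)=1-O(p^{-12})$. Together these estimates give $|z(b)-z(b')|=O(p^{-2})e^{-\lambda}$.

Some $b\in\mathcal B$ is not an out-neighbor, so $z(b)\le0$. Since $\rho\ge1$, every $b'\in\mathcal B$ then has $s_{b'}=O(p^{-2})e^{-\lambda}$. The total weight on $\mathcal B$ is therefore $O(1/p)e^{-\lambda}$, and
$$z(b)\ge\big(1-m-O(1/p)\big)e^{-\lambda}>0.$$
This is again a contradiction. Hence every source has at least $p$ out-neighbors at every width. ∎
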